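# MatchSketch: Comparisons Are Universal for Streams with Near-Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms recognize repeated items by hashing them, which fails when the repeats are only near-duplicates. Tsikouras, Caramanis and Tzamos recently showed that distinct counting remains cheap if the observations form very tight, nearly orthogonal clusters. We determine what such geometry can achieve for *every* statistic of the latent frequencies. We give a single two-pass algorithm, MatchSketch, that only asks whether two observations show the same object. It therefore runs on well-separated data in any metric space. Suppose some algorithm approximates a statistic on orthogonal clusters of squared radius $\eta$, with passes times memory at most $S$. Then MatchSketch approximates it with six times the error while storing $\mathrm{poly}(S,1/\eta,\log n)$ observations. No additivity, monotonicity or continuity is assumed. The proof yields a complete characterization: a statistic is tractable under noise if and only if it is tractable on exact keys and stable under an explicit family of small edits.

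## 1 Introduction

Much of streaming theory concerns the frequencies of the items in a stream. Distinct counts, moments, entropy and many norms can be approximated in polylogarithmic space [1, 4, 14], and zero-one laws describe large classes of tractable statistics [5, 6]. Most of these algorithms hash the items, so they need all copies of an item to be identical.

Consider instead a camera at the only door of a building. The owner may ask how many different people came today, or whether everyone who entered has left. With badge numbers, both questions are easy. For the second, it suffices to XOR random hashes of the badges. With face images, no two sightings of a person are equal. The first question then stays easy, while the second needs nearly linear memory even when the noise is tiny.

Work on near-duplicates has treated such questions one statistic at a time [10, 11, 17, 23]. MaxSketch [20] uses the geometry of learned representations to count distinct objects with a number of projections independent of the stream length. This suggests a general question:

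*Which streaming statistics survive near-duplicates, and how much does the geometry of the representation help in computing them?*

We answer both parts, up to polynomial factors, for algorithms that may read the stream more than once.

### 1.1 Two models of noise

In the geometric model of [20], every observation is a unit vector within distance $\sqrt\eta$ of its object's center, and different centers have inner product at most $\rho$ in absolute value. An algorithm may project, average or round these vectors. The model is easiest when $\rho=0$ and $\eta$ is small.

In the comparison model, an algorithm can only store observations and test whether two of them show the same object. A distance threshold implements this test in any metric space where the objects are well separated.

### 1.2 MatchSketch: a sketch built from comparisons

MatchSketch starts a counter at every observation and counts its later matches. A counter competes for memory only with younger counters of similar value. A covering argument shows that this rule keeps enough counters of every detectable object, whatever the order of the stream. After a second pass, the sketch outputs an estimated list of frequencies, on which any statistic can be evaluated.

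### 1.3 Theoretical guarantees

**Informal Theorem 4.4 (Comparisons are universal).** Any statistic that can be approximated at cost $S$ on orthogonal clusters with noise $\eta$ can be approximated by MatchSketch with $\mathrm{poly}(S,1/\eta,\log n)$ stored observations.

Thus inverse-polylogarithmic noise, which is the regime of MaxSketch, admits exactly the same tractable statistics as arbitrary well-separated data. The door example shows that this fails at $\eta=0$.

### 1.4 Contributions

- **Noise forces stability** (Theorem 4.2). We prove a lower bound for arbitrary streaming algorithms and arbitrary statistics on clusterable streams.
- **Stability suffices** (Theorem 4.3). For a stable statistic, any algorithm for exact keys can be replaced by MatchSketch.
- **A zero-one law** (Corollary 4.5). Together these results characterize the statistics that survive near-duplicates, with no exceptional class.

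### 1.5 Related Work

**Streams with near-duplicates.** Chen and Zhang [10, 11] treat distinct counting and sampling in Euclidean spaces. Zhang [23] treats general metrics with roughly $\sqrt n$ words. Liu and Zhang [17] estimate integer moments $F_p$ with $O(\varepsilon^{-2}n^{1-1/p})$ words. Their matching lower bound in $n$ uses comparisons that sometimes err, which we exclude. The distinct-elements algorithm of Chakraborty, Vinodchandran and Meel [8] uses only equality tests, so it already counts well-separated objects with $O(\varepsilon^{-2}\log n)$ stored observations.

**Universal sketches for exact keys.** Published characterizations cover monotone sums [6], nearly all sums $\sum_x g(f_x)$ [5], and symmetric norms [4]. See also [12, 21]. These algorithms rely on hashing. Our quantity $T(r)$ below is related to the "important levels" of [4, 14].

**Techniques we build on.** Counting the matches of a sampled position goes back to [1]. Jayaram, Woodruff and Zhou [15] find $\ell_2$ heavy hitters with counters grouped by age, and then subsample the key universe to estimate moments. Our lower bound uses the Hellinger inequalities of [3, 16] and a Poincaré step as in [2]. It plants a second, symmetric anomaly, in the spirit of [13, 18]. Theorem 4.3 uses Fourier truncation as in the pattern matrix method [19], together with the small-range argument of Zhandry [22], which Chailloux [7] applied to symmetric query problems.

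## 2 Problem Setting

A stream has $n$ observations, each showing one latent object. Object $x$ appears $f_x$ times. The multiset $\lambda=\{f_x\}$ is the *profile*, and its elements are its *parts*.

A *statistic* is any map $\Phi$ from profiles of total $n$ to a metric space. An algorithm *$\alpha$-approximates* $\Phi$ if, on every admissible stream, its output is within distance $\alpha$ of $\Phi(\lambda)$ with probability at least $2/3$. Multiplicative error corresponds to the metric $|\log a-\log b|$.

The *cost* of an algorithm is its number of passes times its memory in bits. Computation between observations and after the last pass is free, as is a read-only random string. *Exact keys* are observations that are names in $[n]$.

**Definition 2.1 (Clusterable stream [20]).** A stream of unit vectors is *$(\eta,\rho)$-clusterable* if the objects have unit centers such that each observation has inner product at least $1-\eta/2$ with its center, and distinct centers have inner products in $[-\rho,\rho]$.

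If $\eta<(1-\rho)/18$, a distance threshold decides whether two observations show the same object. A *comparison algorithm* accesses observations only through this test and keeps $O(\log n)$ additional bits per stored observation.

A *scale* is a power of two in $[1,2n]$, and $L=\lfloor\log_2n\rfloor+2$ is the number of scales. For a multiset $\lambda$ and a scale $r$, put

$$N_\lambda(r)=\#\{x:f_x\ge r\},\qquad H_\lambda(r)=\sum_x\min(f_x,r),\qquad T_\lambda(r)=\sum_x\min(1,f_x/r)^2 .$$

The quantity $T(r)$ measures the crowd in which an object of frequency $r$ can hide. We have $N(r)\le T(r)$. Also, $T(r)$ is nonincreasing and $r^2T(r)$ is nondecreasing.

**Definition 2.2 (Edits and stability).** Let $0<\xi\le1$, and let $\lambda=\kappa\uplus A$ and $\mu=\kappa\uplus B$ be profiles of total $n$. We call $\mu$ a *$\xi$-edit* of $\lambda$ if, at every scale $r$,

$$N_A(r)+N_B(r)\le\xi\, T_\lambda(r),\tag{E1}$$

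$$|H_A(r)-H_B(r)|\le\xi\, r\,T_\lambda(r).\tag{E2}$$

A statistic is *$(\xi,\beta)$-stable* if every $\xi$-edit moves its value by at most $\beta$.

Condition (E1) says that few objects change. Condition (E2) says that little mass moves across any scale.

Throughout, $c$ and $C$ denote small and large absolute constants, and $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

## 3 MatchSketch: A Comparison-Based Streaming Representation

**Definition 3.1 (Match table).** The table has a capacity parameter $s$ and holds *trackers*. A tracker consists of an observation, a count, a level, and a height $h$ drawn independently with $\Pr[h\ge\ell]=2^{-\ell}$. It lies in *cell* $(u,\ell)$, where $u$ is a scale, if its count is in $(u/2,u]$ and its level is $\ell$. When an observation arrives:

1. Increment the count of every tracker that matches it.
2. Create a tracker for it with count 1 and level 0.
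3. Visit the trackers from youngest to oldest. While a tracker shares its cell with at least $s$ younger trackers, raise its level by one. Discard it if its level exceeds its height.

Each cell retains at most $s$ trackers. We abort if some height exceeds $L+20$, which has probability below $2^{-20}$. The table therefore stores $O(sL^2)$ observations.

MatchSketch runs three independent tables over two passes. One estimates $T$, one estimates $H$, and one samples objects whose exact frequencies are counted in the second pass. The output profile replicates the sampled frequencies and is padded to agree with the estimates of $H$. Appendix A.4 gives the details.

## 4 Theoretical Guarantees

We first describe what the table learns. We then show that noise hides small edits from every algorithm, and that for stable statistics the table learns all that is needed. The proofs of Lemma 4.1 and Theorems 4.2 and 4.3 are in the appendix.

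### 4.1 What comparisons reveal

**Lemma 4.1.** Let $0<\varepsilon\le1/2$ and $K_1\ge1$. Each of the following succeeds, at all scales simultaneously, with probability at least $0.99$. Parts (b) and (c) use numbers $\hat T(r)\in[T(r)/2,2T(r)]$ that are independent of the table.

**(a)** If $s\ge CL^2/\varepsilon^2$, one pass estimates $T(r)$ to within $\varepsilon T(r)$.

**(b)** If $s\ge CL^3/\varepsilon^2$ and $\hat T$ is known beforehand, one pass estimates $H(r)$ to within $\varepsilon rT(r)$.

**(c)** If $s\ge CLK_1^2$ and $\hat T$ is known after the first pass, two passes recover the exact frequencies of a random set of objects. This set contains each object of frequency in $[r,2r)$ independently, with a known probability $p_r\ge1-\exp(-K_1/\hat T(r))$.

Part (b) explains condition (E2). Suppose there are $a$ singletons and $b\ll a$ very frequent objects. At $r\approx\sqrt{a/b}$, part (b) determines $a$ to within $O(\sqrt{ab})$, which can be far smaller than the error $\xi a$ that (E1) allows.

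### 4.2 Noise forces stability

For $0<\eta\le1/20$, let $d_0=100n^2\lceil2/\eta\rceil^2$.

**Theorem 4.2.** If an algorithm of cost $S$ $\alpha$-approximates $\Phi$ on $(\eta,0)$-clusterable streams in dimension $d_0$, then $\Phi$ is $(\xi,2\alpha)$-stable for $\xi=c\eta/(SL^9)$.

For example, splitting one part of $\{2,\dots,2\}$ into $\{1,1\}$ is a $(6/n)$-edit. Deciding whether everyone has left the building therefore costs $\tilde\Omega(\eta n)$. This special case also follows from the gap-$\ell_\infty$ bound of [3].

### 4.3 Stability suffices

**Theorem 4.3.** Given $n,S,\xi$, MatchSketch makes two passes, stores $\tilde O(S^8/\xi^{12})$ observations, and outputs a profile $\hat\lambda$ with the following property. Let $\Phi$ be any $(\xi,\beta)$-stable statistic that can be $\alpha$-approximated on exact keys at cost $S$. Then on every stream, with probability at least $2/3$,

$$\operatorname{dist}\big(\Phi(\hat\lambda),\Phi(\lambda)\big)\le2\alpha+2\beta .$$

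### 4.4 Main theorem

**Theorem 4.4 (Comparisons are universal).** Given $n,S,\eta$, MatchSketch makes two passes, stores $\tilde O(S^{20}/\eta^{12})$ observations, and outputs a profile $\hat\lambda$ with the following property. Let $\Phi$ be any statistic that can be $\alpha$-approximated at cost $S$ on $(\eta,0)$-clusterable streams in dimension $d_0$. Then on every stream with correct comparisons, $\Phi(\hat\lambda)$ is within $6\alpha$ of $\Phi(\lambda)$ with probability at least $2/3$.

*Proof.* Exact keys embed as orthonormal vectors, so the assumed algorithm also handles them. Apply Theorem 4.2, and then Theorem 4.3 with $\beta=2\alpha$. ∎

Call a family of statistics *tractable* in a model if, for every $\alpha\in(0,1)$, it can be $\alpha$-approximated at cost $\mathrm{poly}(\log n,1/\alpha)$. For vector streams, this must hold in every dimension.

**Corollary 4.5 (Zero-one law).** The following are equivalent.

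1. $\Phi$ is tractable on $(\eta,0)$-clusterable streams for some $\eta\ge1/\mathrm{poly}(\log n,1/\alpha)$.
2. $\Phi$ is tractable on exact keys and, for every $\alpha$, is $(\xi,\alpha)$-stable with $\xi\ge1/\mathrm{poly}(\log n,1/\alpha)$.
3. For every $\alpha$, a two-pass comparison algorithm storing $\mathrm{poly}(\log n,1/\alpha)$ observations $\alpha$-approximates $\Phi$.
4. $\Phi$ is tractable on $(\eta,\rho)$-clusterable streams for all constants $\rho$ and $\eta<(1-\rho)/18$.

*Proof.* Theorem 4.2 gives $1\Rightarrow2$, Theorem 4.3 gives $2\Rightarrow3$, and $4\Rightarrow1$ is immediate. For $3\Rightarrow4$, the angles within and between objects are separated by a constant gap. The signs of $O(\log n)$ Gaussian projections [9] therefore decide all comparisons with high probability, and we store these in place of the observations. Repetition restores the success probability at a constant-factor loss in $\alpha$. ∎

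**Remark 4.6 (Dimension).** Let $\tau=\min(\eta/4,\rho)>0$. A normalized Johnson–Lindenstrauss projection to dimension $O(\tau^{-2}\log n)$ turns an $(\eta/2,0)$-clusterable stream into an $(\eta,\rho)$-clusterable one with probability $0.999$. Our proofs tolerate this additional failure probability. So Theorems 4.2 and 4.4 also apply to algorithms that handle $(\eta,\rho)$-clusterable streams only in this low dimension.

**Remark 4.7 (The second pass is needed).** The exact frequency of a majority object can be computed by comparisons in two passes, by majority vote followed by counting. One pass needs $\Omega(n)$ bits even on exact keys. This follows from indexing: Alice inserts $n/4$ distinct keys, and Bob inserts $3n/4$ copies of his query.

## 5 Limitations

The polynomials above are large, and we do not bound the decoding time, so Theorem 4.4 is a structural result. It loses a factor of six in accuracy and concerns statistics defined on all profiles. Comparisons must be correct. Unlike MaxSketch, the match table has no merge operation.

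## 6 Conclusion

Near-duplicates destroy exactly the unstable part of frequency-based streaming. Every statistic that remains tractable can be computed by one algorithm that uses the representation only to recognize repeats. It remains open to characterize one-pass algorithms in the same generality, and to reduce the polynomial overhead in $S$ to a nearly linear one.

## A Proofs

### A.1 Preliminaries and technical lemmas

**Notation.** Let $c_{i,t}$ count the observations in positions $[i,t]$ that match observation $i$, and let $c_i=c_{i,n}$. Put $G(r)=r^2T(r)$. Then

$$H(r)=\#\{i:c_i\le r\},\qquad G(r)=\sum_{i:\,c_i\le r}(2c_i-1).$$

The *ghost* of tracker $i$ is the sequence of cells it would visit if its height $h_i$ were infinite. Trackers are affected only by younger trackers, so the ghost is determined by $(h_j)_{j>i}$. The real tracker follows its ghost into a cell of level $\ell$ exactly when $h_i\ge\ell$.

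**Lemma A.1 (Few ghosts climb high).** There are events $\mathcal E_i$, determined by $(h_j)_{j>i}$, that all hold with probability at least $1-n^2L2^{-s}$ and have the following property. For each scale $r$ and level $\ell\ge1$, there is a deterministic set $\mathcal B_{r,\ell}$ of positions such that:

- $\mathcal B_{r,\ell}$ contains at most $96G(r)/(s2^\ell)$ occurrences of each object;
- on $\mathcal E_i$, if ghost $i$ visits a cell $(u,\ell)$ with $u\le r$ and $s2^\ell\ge24uN(r)$, then $i\in\mathcal B_{r,\ell}$.

*Proof.* Let $M(i,t,u)=\{j\in(i,t]:u/2<c_{j,t}\le u\}$. Let $\mathcal E_i$ be the event that, whenever $|M(i,t,u)|\le s2^\ell/6$, fewer than $s$ members of this set have height at least $\ell$. For each triple $(i,t,u)$ only the smallest such $\ell$ matters. The failure probability for the triple is at most $\binom{|M|}{s}2^{-\ell s}\le(e/6)^s\le2^{-s}$.

Let $f_x[i,t]$ be the frequency of $x$ in positions $[i,t]$, and define

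$$Q[i,t]=\sum_{x:\,f_x<r}f_x[i,t]^2,\qquad \mathcal B_{r,\ell}=\{i:\ Q[i,t]>s2^\ell c_{i,t}/96\text{ for some }t\ge i\}.$$

Fix an object. Take its earliest occurrence $i$ in $\mathcal B_{r,\ell}$ together with a witness $t$, and repeat after position $t$. The resulting disjoint intervals cover all its occurrences in $\mathcal B_{r,\ell}$. Each interval contains $c_{i,t}<96Q[i,t]/(s2^\ell)$ occurrences of the object. Since $Q$ is superadditive and $Q[1,n]\le G(r)$, the first claim follows.

For the second claim, the ghost was raised from some cell $(u',\ell-1)$ with $u'\le u$, at some time $t$. On $\mathcal E_i$ this forces $|M(i,t,u')|>s2^\ell/12$. An object contributes at most $u'$ members to this set, and contributes only if $f_x[i,t]>u'/2$. Hence

$$s2^\ell/12<u'N(r)+4Q[i,t]/u'.$$

The first term on the right is at most $s2^\ell/24$, and $c_{i,t}\le u'$. So $i\in\mathcal B_{r,\ell}$. ∎

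Since $G(r)\le n^2$, only $O(L)$ levels have $\mathcal B_{r,\ell}$ nonempty.

**Lemma A.2 (Hellinger inequalities [3, 16]).** Let $P_y$ be probability distributions of the product form $P_y(\pi)=\prod_ig_i(\pi,y_i)$ with $g_i\ge0$, and let $\psi(y)=\sqrt{P_y}\in\ell_2$. Fix $y$ and $y^*$. Write $\psi_I$ for the value of $\psi$ when the coordinates in $I$ come from $y^*$ and the others from $y$. Put $\delta(I)=\|\psi_I-\psi_\emptyset\|^2$. Then

**(a)** $\delta(\{i\})\le2\delta(\{i,j\})$ for $i\ne j$;

**(b)** $\delta(I)\le4\sum_{i\in I}\delta(\{i\})$.

*Proof.* For (a), the AM–GM inequality gives $\langle\psi_\emptyset,\psi_{\{i\}}\rangle+\langle\psi_{\{j\}},\psi_{\{i,j\}}\rangle\ge2\langle\psi_\emptyset,\psi_{\{i,j\}}\rangle$. All of these are unit vectors, and (a) follows.

For (b), the product form gives $\|\psi_I-\psi_{I'}\|^2=\delta(I\cup I')$ for disjoint $I,I'$. So for disjoint $I_1,\dots,I_t$,

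$$\sum_{a<b}\delta(I_a\cup I_b)=\sum_{a<b}\|\psi_{I_a}-\psi_{I_b}\|^2\le t\sum_a\delta(I_a).$$

If $t$ is even, averaging over perfect matchings shows that the sets can be merged in pairs while multiplying the total $\delta$ by at most $t/(t-1)$. Start from singletons, padded with empty sets to a power of two. The overall factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

We also use $\mathrm{TV}(P,P')^2\le\|\sqrt P-\sqrt{P'}\|^2\le\mathrm{KL}(P\,\|\,P')$.

### A.2 Proof of Lemma 4.1

Fix $r$, and write $G,T,N$ for their values at $r$. The estimators in (a) and (b) have one term per tracker, and each term is unbiased given the younger heights. Multiplying the $i$th error by $\mathbf 1_{\mathcal E_i}$ gives martingale differences in reverse order, whose variances add. It therefore suffices to sum the conditional variances on the events $\mathcal E_i$, and then apply Chebyshev's inequality and a union bound over scales.

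**Part (a).** Estimate $G$ by summing $2^{\text{level}}(2c_i-1)$ over the surviving trackers with $c_i\le r$. If ghost $i$ ends at level $\Lambda_i$, its term has conditional variance $(2c_i-1)^2(2^{\Lambda_i}-1)$.

Fix an object and put $g=\min(f_x,r)$. It has $g$ relevant ghosts, which end in cells with $u\le\min(r,2g)$. Those with $s2^{\Lambda_i}<48gN$ contribute at most $48g^2N/s\le48G/s$ to $\sum_i(2^{\Lambda_i}-1)$. By Lemma A.1, each of the $O(L)$ higher levels contributes at most $96G/s$. Multiplying by $4g^2$ and summing over objects gives variance $O(LG^2/s)$.

**Part (b).** Put $\sigma=48\hat T(r)/s$, so that $24N/s\le\sigma\le96T/s$. Let $\chi(u,\ell)$ be the indicator that $u\le r$ and $2^\ell\ge u\sigma$. If ghost $i$ visits the cells $z_0,\dots,z_e$, then

$$\mathbf 1[c_i\le r]=\chi(z_0)+\sum_{j=1}^e\big(\chi(z_j)-\chi(z_{j-1})\big)+\big(\mathbf 1[c_i\le r]-\chi(z_e)\big).$$

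Whenever a real tracker is created, enters a cell, or reaches the end of the stream, we add the corresponding term times $2^{\text{level}}$ to a counter $\hat H(r)$. This is unbiased.

The value of $\chi$ drops only when $u$ doubles, so each ghost has $O(L)$ nonzero terms. Its variance is thus at most $O(L)$ times the total *weight* $2^\ell$ of its nonzero terms at levels $\ell\ge1$. There are three kinds of such terms.

- *Entering or leaving a cell with $u\le r$ and $u\sigma\le2^\ell<2u\sigma$.* There are at most $L$ such cells. An object with $f_x<r$ reaches one only if $f_x>u/2$, so these objects supply at most $2G/u$ ghosts. By Lemma A.1, the other objects supply at most $96NG/(s2^\ell)$. The weight per cell is $O(G\sigma)$.
- *Moving from $(r,\ell)$ to $(2r,\ell)$ with $2^\ell\ge r\sigma$.* Only objects with $f_x>r$ do this. By Lemma A.1, the weight is $O(NG/s)=O(G\sigma)$ at each of $O(L)$ levels.
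- *Final terms.* These have $c_i\le r$ and $2^\ell<u\sigma\le2c_i\sigma$. Their total weight is at most $2G\sigma$.

The variance is therefore $O(L^2G\sigma)=O(L^2r^2T^2/s)$.

**Part (c).** Let $\ell\ge0$ be the largest level with $2^\ell\le r\hat T(r)/K_1$, or $\ell=0$ if there is none. In both cases $2^{\ell}>rT/(4K_1)$.

Consider the objects of frequency in $[r,2r)$. *Mark* each of their occurrences that has $c_i\le r$ and $h_i\ge\ell$, and call an object sampled if it has a mark. These events are independent, with probability $p_r=1-(1-2^{-\ell})^r\ge1-\exp(-K_1/\hat T(r))$.

A marked tracker is discarded only if its ghost reaches level $\ell+1$. Since $s2^{\ell+1}\ge24rN$, on $\mathcal E_i$ this requires $i\in\mathcal B_{r,\ell+1}$. The expected number of marks in that set is at most $48NG/(s4^\ell)=O(K_1^2/s)$. So with probability at least $0.99$, all marked trackers at all scales survive. The second pass counts the exact frequency of every surviving tracker, and comparisons remove duplicates. ∎

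### A.3 Proof of Theorem 4.2

Let $\mu=\kappa\uplus B$ be a $\xi$-edit of $\lambda=\kappa\uplus A$, and write $N,T$ for $N_\lambda,T_\lambda$. We construct random streams with these two profiles, called worlds $A$ and $B$, that the algorithm cannot distinguish. Steps 1–3 cut the edited objects into pieces that look the same in both worlds. Steps 4–6 hide the pieces among unchanged objects.

**Step 1: Denominations.** Let $T^*(r)=\max_{q\le r}N(q)q^2/r^2$, where $q$ ranges over scales. Grouping the parts by scale gives $T(r)\le4LT^*(r)$.

Call $q$ a *denomination* if $T^*(q)=N(q)$. The scale 1 is a denomination. If $q$ is the largest denomination not exceeding $r$, then

$$T^*(r)=N(q)q^2/r^2.\tag{1}$$

For a denomination $q$, condition (E1) gives $N_A(q)\le4L\xi N(q)\le N(q)/2$. So for some scale $r_q\ge q$, the multiset $\kappa$ has at least $N(q)/(2L)$ parts in $[r_q,2r_q)$. Reserve $\lfloor N(q)/(2L^2)\rfloor$ of them as the *pool* of $q$. Each pool takes at most a $1/L$ fraction of its class, so the pools can be chosen disjoint.

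**Step 2: Coins.** Write each part of $A$ and $B$ greedily as a sum of denominations, which we call *coins*. A part $f$ then has mass $f\bmod q$ in coins smaller than $q$. For a denomination $q>1$, let

$$e_q=\frac1q\Big(\sum_{f\in A}(f\bmod q)-\sum_{f\in B}(f\bmod q)\Big).$$

This is an integer because $A$ and $B$ have the same total. We have $|(f\bmod q)-\min(f,q)|\le q\,\mathbf 1[f\ge q]$. So (E1) and (E2) give $|e_q|\le2\xi T(q)\le8L\xi N(q)$.

Take $|e_q|$ objects from the pool of $q$. In both worlds, write each of them as one coin $q$ plus the greedy expansion of the remainder. Then change that one coin into coins of the preceding denomination, doing so in world $B$ if $e_q>0$ and in world $A$ if $e_q<0$. This equalizes the mass in coins smaller than $q$, and it affects no other such difference. After doing this for every $q$, the two worlds have equally many coins of each denomination.

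Call the objects that hold coins *special*. One taken from the pool of $q$ has frequency at least a scale $r$ only if $r\le r_q$, and in that case $N(q)\le2LN(r)\le2LT(r)$. So in either world, the number of special objects of frequency at least $r$ is at most

$$\xi T(r)+L\cdot16L^2\xi T(r)=O(L^4\xi)\,T^*(r).\tag{2}$$

**Step 3: Rows.** Fix a denomination $q$, and let $q^+$ be the next one, or $\infty$ if there is none. Let $a_u$ and $a'_u$ be the numbers of objects holding at least $u$ coins of value $q$ in the two worlds.

Such an object has frequency at least $uq$, and $uq\le2q^+$ by construction. The largest scale $r$ with $r\le uq$ and $r<q^+$ thus satisfies $r\ge\max(q,uq/4)$. By (1) and (2),

$$\max(a_u,a'_u)=O(L^4\xi N(q)/u^2).$$

Define $b_u$ by $\sum_{v\le u}b_v=\min\big(\sum_{v\le u}a_v,\sum_{v\le u}a'_v\big)$. A minimum of concave sequences is concave, so $b$ is nonincreasing. It has the same total as $a$ and $a'$, it is majorized by both, and $b_u\le\max(a_u,a'_u)$.

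The Gale–Ryser theorem says that a 0/1 matrix with prescribed row and column sums exists when the row sums are majorized by the conjugate of the column sums. Hence, in each world, the coins of value $q$ can be arranged in rows so that row $u$ has $b_u$ coins, *all belonging to different objects*.

Put $m=\lceil2/\eta\rceil$ and $W=20000\,mSL^2$. Give each nonempty row $u$ a total of $uW$ *columns*, each consisting of $b_u$ unused objects from the pool of $q$. This takes $\sum_uuWb_u=O(L^5W\xi N(q))$ objects. By the choice of $\xi$, the pool suffices for these and for Step 2.

Now index all rows of all denominations by $i$, with denomination $q_i$, size $b_i$, and $w_i$ columns. Then

$$\sum_i1/w_i\le L^2/W.\tag{3}$$

**Step 4: The streams.** Let $U=100mn^2$. Represent a word $y\in[U]^m$ by the unit vector $m^{-1/2}\sum_pe_{p,y_p}\in\mathbb R^{d_0}$. Give every object an independent uniform word as its center. The special objects receive independent words in the two worlds.

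Let $X^A_i$ and $X^B_i$ be the tuples of centers of the coin holders in row $i$. By Step 3 each tuple is uniform, although different rows are dependent.

Let $Y_{ij}$ be the tuple of centers in column $j$ of row $i$. Form $Y'_{ij}$ by choosing a uniform position $p\in[m]$ and resampling that position in each of its words. With $X=X^A$ or $X=X^B$, the stream has the following segments.

- Segment $i$ lists the tuples $X_i,Y_{i1},\dots,Y_{iw_i}$ in *lexicographic order*, repeating each word $q_i$ times.
- Segment $i'$ lists the words of the tuples $Y'_{ij}$. An object of frequency $f$ has its word repeated $f-q_i$ times.
- A last segment contains all remaining objects, as exact copies of their centers.

With probability at least $0.99$, no two centers agree in any position. The stream is then $(\eta,0)$-clusterable, with profile $\lambda$ or $\mu$ respectively.

**Step 5: One column per row can be overwritten.** Choose independent uniform columns $J_i$. Let $X^*=(X_i^*)$ be independent of the stream and of $J$, with each $X^*_i$ uniform. We claim that replacing every $Y_{iJ_i}$ by $X_i^*$, while keeping $Y'_{iJ_i}$, changes the law of the output by at most $0.1$ in total variation.

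Let $\Pi$ be the list of memory states at the ends of all segments in all passes. For each column, let $Z_{ij}$ reveal one of $Y_{ij}$ and $Y'_{ij}$, chosen by a fair coin, together with the coin. Let $\mathcal C$ consist of the algorithm's random string, $X$, the last segment, $J$, and all $Z_{ij}$ with $j\ne J_i$. Put $V_i=(Y_{iJ_i},Y'_{iJ_i})$.

Given $\mathcal C$ and any values for the $V_i$, the segments are independent. The conditional law of $\Pi$ therefore has the product form of Lemma A.2, with one coordinate for each $i$ and each $i'$. Let $\psi$ be its square root.

Given the $Z_{ij}$, the columns of row $i$ are independent of each other and of the other rows. Once the random string and all segments other than $i$ and $i'$ are fixed, $\Pi$ takes at most $2^{2S}$ values. So the information that $\Pi$ carries about the individual columns of row $i$ sums to at most $2S$. Since $J_i$ is uniform and independent of the stream,

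$$I(\Pi;V_i\mid\mathcal C,V_{-i},Z_{iJ_i})\le2S/w_i.\tag{4}$$

Fix $\mathcal C$ and $V_{-i}$, and regard $\psi$ as a function of $V_i=(Y,Y')$. Let $\psi_1=\mathbb E[\psi\mid Y]$ and $\psi_2=\mathbb E[\psi\mid Y']$, and put $\epsilon_k=\mathbb E\|\psi-\psi_k\|^2$. Conditional expectation minimizes squared distance, and squared Hellinger distance is at most KL divergence. So (4) bounds the average of $\epsilon_1+\epsilon_2$ by $4S/w_i$.

Resampling a uniform position has eigenvalue $1-k/m$ on the Efron–Stein components that involve $k$ positions. The maximal correlation of $Y$ and $Y'$ is thus $1-1/m$, which gives $\operatorname{Var}\psi_1\le m\,\mathbb E\|\psi_1-\psi_2\|^2$. Consequently

$$\operatorname{Var}\psi=\epsilon_1+\operatorname{Var}\psi_1\le3m(\epsilon_1+\epsilon_2).$$

Replacing $V_i$ by an independent copy therefore moves $\psi$ by at most $24mS/w_i$ in expected squared norm. By Lemma A.2(a), replacing only $Y_{iJ_i}$ by $X^*_i$ moves it by at most $48mS/w_i$.

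Lemma A.2(b) holds for every fixed value of $X^*$, so the dependence between its rows does not matter. By (3), replacing all rows at once moves $\psi$ by at most $192mSL^2/W\le0.01$ in expected squared norm. This proves the claim.

**Step 6: The two worlds meet.** Apply Step 5 to world $A$ with $X^*=X^B$, and to world $B$ with $X^*=X^A$. In both cases, segment $i$ becomes the sorted list of $X^A_i$, $X^B_i$ and the $Y_{ij}$ with $j\ne J_i$. The two modified streams are identical. Hence the output laws in worlds $A$ and $B$ differ by at most $0.2$ in total variation.

In world $A$, the output is therefore within $\alpha$ of $\Phi(\lambda)$ with probability at least $0.65$, and within $\alpha$ of $\Phi(\mu)$ with probability at least $0.45$. Some output satisfies both conditions, so $\operatorname{dist}(\Phi(\lambda),\Phi(\mu))\le2\alpha$. ∎

### A.4 Proof of Theorem 4.3

**The estimator.** Let $\varepsilon$ be the largest power of two not exceeding $c\xi/L$, and set

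$$\Delta=\lceil C(S+L^2)/\varepsilon\rceil,\qquad K=3200\Delta^4,\qquad K_1=LK/\varepsilon^2,\qquad s=\lceil CLK_1^2\rceil.$$

Then $sL^2=\tilde O(S^8/\xi^{12})$. Run the three parts of Lemma 4.1 on independent tables, with (a) in the first pass and (b) in the second.

Call a scale *sparse* if $\hat T(r)\le K_1/(10L)$, and *dense* otherwise. For each dense $r$, cut $[r,2r)$ into *bins* of $\max(1,\varepsilon r)$ consecutive integers. Let $k_I$ be the number of sampled objects with frequency in bin $I$. Call the bin *active* if $k_I\ge K$.

1. Give each active bin $b'_I=\lfloor(1-20\varepsilon)k_I/p_r\rfloor$ *slots*. Choose $K$ of its sampled objects at random. Fill each slot independently with the frequency of a uniformly random one of these $K$.
2. Let $\nu$ consist of the slots and the sampled frequencies at sparse scales.
3. Output any profile $\hat\lambda=\nu\uplus E$ of total $n$ such that, at every scale,

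$$N_E(r)\le CL\varepsilon\hat T(r),\qquad|H_{\hat\lambda}(r)-\hat H(r)|\le CL\varepsilon r\hat T(r).\tag{5}$$

If there is no such profile, output an arbitrary one. The estimator does not depend on $\Phi$.

For the analysis, fix a successful outcome $\hat T$ of part (a). We work with the random set of part (c), and account at the end for a failure to recover it.

**Step 1: Bin sizes.** Let $b_I$ be the true number of objects in bin $I$. At sparse scales, $p_r\ge1-e^{-10L}$. At dense scales, $\varepsilon T(r)\ge1$ and $1/p_r=O(LT(r)/K_1)$. By Chernoff and union bounds, the following hold with probability at least $0.99$:

- every object at a sparse scale is sampled;
- every active bin has $k_I=(1\pm\varepsilon)p_rb_I$;
- every other bin has $b_I\le2K/p_r$.

Then $b'_I\le b_I$. At each dense scale, the number of objects exceeds the number of slots by at most $O(\varepsilon N(r))+2K/(\varepsilon p_r)=O(\varepsilon T(r))$.

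Condition on sample sizes with these properties. The samples in different bins remain independent uniform subsets.

For an integer $R\ge1$, define a distribution $\mathcal D_R$ on fillings of the slots. Give each slot an independent uniform label in $[R]$. Within each bin, assign distinct uniformly random objects of that bin to the distinct labels used. Let $\mathcal D_\infty$ be the case where all labels are different. Our estimator fills the slots according to $\mathcal D_K$, whereas $\mathcal D_\infty$ fills them with a sub-multiset of $\lambda$.

**Step 2: Local changes.** Call a change *local* if, for each dense scale $r_0$, it removes and adds $O(\varepsilon T(r_0))$ parts smaller than $4r_0$, with equal totals removed and added.

At a scale $r$, the groups with $4r_0\le r$ affect neither (E1) nor (E2). All other groups have $T(r_0)\le4T(r)$. So a local change satisfies (E1) and (E2) with $O(L\varepsilon)T_\lambda$ in place of $\xi T_\lambda$.

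**Step 3: Scrambling.** Let slot $j$ have frequency $f_j$, and let $q_j$ be the left endpoint of its bin. Draw $a_j$ uniformly from $\{0,\dots,q_j-1\}$. With probability $1-\varepsilon$, let $a'_j\in\{1,\dots,q_j\}$ be congruent to $f_j-a_j$ modulo $q_j$. Otherwise draw $a'_j$ uniformly from that set.

Call the slot *damaged* if $a_j+a'_j\ne f_j$. Since $f_j-q_j\le\varepsilon q_j$, slots are damaged independently with probability at most $2\varepsilon$.

The *scrambled profile* consists of the parts $a_j+a'_j$, the objects at sparse scales, and padding. For each dense $r$, the padding brings the total of the slots of that scale up to the true total of the parts of $\lambda$ in $[r,2r)$. It uses parts equal to $r$ and at most one smaller part. If the slots already exceed the true total, the scrambled profile is undefined.

For any filling, with probability at least $0.99$ every active bin has at most $4\varepsilon b'_I$ damaged slots. Call this the *low-damage* event. On it, a bin with left endpoint $q$ has total between $(1-4\varepsilon)qb'_I$ and $(1+9\varepsilon)qb'_I\le qb_I$. So the padding exists and has $O(\varepsilon T(r))$ parts for scale $r$.

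Under $\mathcal D_\infty$, on the low-damage event, the scrambled profile is a local change of $\lambda$. Its statistic is then within $\beta$ of $\Phi(\lambda)$.

**Step 4: A protocol of low degree.** Alice holds $a_j$ copies of key $j$, and Bob holds $a'_j$ copies. Both know $\lambda$ and the bin of each slot. Alice sends her total for each scale. Bob rejects if the padding does not exist. Otherwise he adds the padding and the sparse objects under fresh keys.

They simulate a constant number of runs of the exact-key algorithm, and accept if most outputs are within $\alpha+\beta$ of $\Phi(\lambda)$. The protocol uses $S'=O(S+L^2)$ bits. It accepts with probability at least $0.99$ when the scrambled statistic is within $\beta$ of $\Phi(\lambda)$. It accepts with probability at most $0.01$ when that distance exceeds $2\alpha+\beta$.

Fix the public randomness. The accepting inputs form at most $2^{S'}$ disjoint rectangles $\mathcal X\times\mathcal Y$. Fourier expansion over $\prod_j\mathbb Z_{q_j}$ gives

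$$\Pr[a\in\mathcal X,\ a'\in\mathcal Y\mid f]=\sum_\omega\widehat{\mathbf 1_{\mathcal X}}(\omega)\,\widehat{\mathbf 1_{\mathcal Y}}(\omega)\,(1-\varepsilon)^{|\omega|}\,\omega(f),$$

where $|\omega|$ is the number of slots on which the character $\omega$ is nontrivial. By Cauchy–Schwarz and Parseval, the terms with $|\omega|>\Delta$ contribute at most $2^{S'}e^{-\varepsilon\Delta}\le0.01$ over all rectangles.

Averaging over the public randomness, the acceptance probability is within $0.01$ of a real function $g(f)$ that is a sum of functions of at most $\Delta$ slots each. In particular, $|g|\le2$.

**Step 5: Few samples suffice.** Take any set of at most $\Delta$ slots. Under $\mathcal D_R$, the probability of a given equality pattern of their labels within bins is a polynomial in $1/R$ of degree at most $\Delta$. Given the pattern, the law of their frequencies does not depend on $R$. So $\mathbb E_{\mathcal D_R}g=P(1/R)$ for a polynomial $P$ of degree at most $\Delta$, and $P(0)=\mathbb E_{\mathcal D_\infty}g$.

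Let $\tau=1/(4\Delta^2)$ and $M=\max_{[0,\tau]}|P|$. Markov's inequality for polynomials gives $|P'|\le2\Delta^2M/\tau$ on $[0,\tau]$. Every point of this interval is within $\tau^2$ of a point $1/R$ in it, where $|P|\le2$. Hence $M\le2+M/2$, so $M\le4$ and $|P'|\le32\Delta^4$. It follows that $|P(1/K)-P(0)|\le0.01$.

The protocol accepts with probability at least $0.98$ under $\mathcal D_\infty$, and so with probability at least $0.95$ under $\mathcal D_K$. Let $\tilde\nu$ be the scrambled profile of the estimator's own filling. With probability at least $0.94$, it is defined and satisfies

$$\operatorname{dist}\big(\Phi(\tilde\nu),\Phi(\lambda)\big)\le2\alpha+\beta.\tag{6}$$

**Step 6: The output is an edit of $\tilde\nu$.** Work on the low-damage event, and assume that part (b) succeeds. Pad the unscrambled $\nu$ scale by scale as in Step 3, and call the result $\nu_0$.

Compare $H_{\nu_0}(r)$ with $H_\lambda(r)$. A scale $r_0<r$ contributes its true total to both. For a scale $r_0\ge r$, the contributions differ by $O(\varepsilon rT(r_0))$. Thus $|H_{\nu_0}(r)-H_\lambda(r)|=O(L\varepsilon rT(r))$. So $\nu_0$ satisfies (5), and a valid output exists.

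The profile $\tilde\nu$ is a local change of $\nu_0$. Any $\hat\lambda$ satisfying (5) differs from $\nu_0$ only in its padding. So the pair $\tilde\nu,\hat\lambda$ satisfies (E1) and (E2) with $O(L\varepsilon)T_\lambda$ in place of $\xi T_{\tilde\nu}$.

It remains to compare $T_{\tilde\nu}$ with $T_\lambda$. Match the undamaged slots and the sparse objects to distinct parts of $\lambda$ at the same scale. Each contributes to $T(r)$ at least a quarter of what its partner does. The unmatched parts of $\lambda$ contribute at most

$$\sum_{r_0}O(\varepsilon T(r_0))\min(1,r_0/r)^2=O(L\varepsilon)\,T(r).$$

Hence $T_{\tilde\nu}\ge T_\lambda/8$. For small enough $c$, the profile $\hat\lambda$ is therefore a $\xi$-edit of $\tilde\nu$. Stability and (6) give error at most $2\alpha+2\beta$.

The three parts of Lemma 4.1, Step 1 and the low-damage event each fail with probability at most $0.01$, and (6) fails with probability at most $0.06$. The total is below $1/3$. ∎
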